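# Copositivity Criteria for Global Optimality Under Nonintersecting Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of an arbitrary quadratic function over a polyhedron, subject to one further quadratic constraint or to several nonintersecting ones. A feasible point is globally optimal iff the feasible set can be covered by finitely many polyhedra, on each of which a Lagrangian with constant multipliers satisfies a copositivity condition. No convexity, compactness, or constraint qualification is needed, and the number of conditions is bounded in terms of the numbers of variables and constraints alone. A single ball constraint may require exponentially many multipliers, and the criterion can fail for two intersecting ellipsoids.

**Key Words.** Copositive matrices, quadratic constraints, global optimality conditions, S-lemma, real closed fields.

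## 1. Introduction

Quadratic problems with linear constraints and one quadratic constraint include extended trust-region problems, mixed-binary problems, and problems with complementarity constraints. Without the quadratic constraint, global optimality can be expressed through copositivity. Danninger (Ref. 1, Theorem 4.1; see also Ref. 2) showed that a Karush–Kuhn–Tucker point maximizes a convex quadratic function over a polyhedron iff finitely many matrices are copositive on certain polyhedral cones. The number of these conditions is bounded independently of the numerical data. Bomze (Ref. 3) extended the criterion to indefinite objectives.

Less is known once quadratic constraints are present. The S-lemma (Ref. 4) treats one quadratic constraint without the polyhedron. Hiriart-Urruty (Ref. 5) characterized global maxima for convex data by directional conditions, which in general are not copositivity conditions on polyhedral cones. The copositivity conditions of Refs. 6–8 are sufficient, but necessary only under additional hypotheses. Exact copositive reformulations are known for special constraints, such as binary ones (Ref. 9), and over nonpolyhedral cones which absorb the quadratic constraints (Ref. 10). The partition results of Refs. 11–12 rely on strict positivity, with bounds that depend on the margin. At an optimal point there is no such margin.

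We prove a necessary and sufficient criterion for an arbitrary quadratic objective in $n$ variables, with $m$ linear constraints and $p$ nonintersecting quadratic constraints. For $p=1$, nonintersection is no restriction. The criterion consists of at most

$$\kappa(n)(m+1)^n(p+1)^{2n}$$

copositivity conditions of order $n+1$ on polyhedral cones, where $\kappa(n)$ depends only on $n$. The Lagrange multiplier may change from one cone to the next. For $p=0$, the criterion reduces to that of Refs. 1 and 3. For $p\ge1$, the cones are not given in closed form, and we show that $\kappa$ is computable without estimating its growth.

Section 2 introduces the conditions and gives two examples which limit what can be expected of them. Section 3 contains the main tool, a theorem on pairs of quadratic forms. Section 4 derives the optimality criterion and extends it to any number of ball constraints.

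## 2. Lagrangian Conditions for Optimality Under Quadratic Constraints

Consider the problem

$$h(x)=(1/2)x^TQx+c^Tx+c_0\to\max,\qquad\text{s.t. }x\in F,\tag{1}$$

where

$$F=\{x\in C: g_k(x)\le0,\ 1\le k\le p\},\qquad C=\{x\in\mathbb R^n:Ax\le b\}.$$

Here $Q$ is symmetric, $A$ is an $m\times n$ matrix, and $g_k$ is a quadratic function with Hessian $G_k$. Inequalities between vectors or matrices are meant entrywise. A symmetric matrix $H$ is $\Gamma$-copositive if $w^THw\ge0$ for all $w\in\Gamma$.

Fix $\bar x\in F$, put $u=b-A\bar x$, and let

$$K=\{(d,\tau)\in\mathbb R^{n+1}:Ad\le\tau u,\ \tau\ge0\},\qquad K^+=\{(d,\tau)\in K:\tau>0\}.$$

For $1\le k\le p$ and $\lambda\in\mathbb R^p$, define

$$M_0=-\begin{bmatrix}Q&\nabla h(\bar x)\\ \nabla h(\bar x)^T&0\end{bmatrix},\qquad M_k=\begin{bmatrix}G_k&\nabla g_k(\bar x)\\ \nabla g_k(\bar x)^T&2g_k(\bar x)\end{bmatrix},\qquad H_\lambda=M_0+\sum_{k=1}^p\lambda_kM_k.$$

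Write $q_k(w)=(1/2)w^TM_kw$ for $0\le k\le p$. If $w=(d,\tau)\in K^+$, then $x=\bar x+d/\tau$ lies in $C$, and

$$q_0(w)=\tau^2[h(\bar x)-h(x)],\qquad q_k(w)=\tau^2g_k(x),\quad 1\le k\le p.\tag{2}$$

**Definition 2.1.** A *copositivity certificate* of size $l$ for $\bar x$ consists of polyhedral cones $\Gamma_1,\dots,\Gamma_l\subset K$ and multipliers $\lambda^1,\dots,\lambda^l\in\mathbb R^p_+$ such that:

(i) the polyhedra $C_i=\{x:(x-\bar x,1)\in\Gamma_i\}$ cover $F$;

(ii) $H_{\lambda^i}$ is $\Gamma_i$-copositive for every $i$.

**Theorem 2.1.** If $\bar x\in F$ has a copositivity certificate, then it is a global solution to (1).

**Proof.** By (2),

$$h(x)-h(\bar x)\le\sum_{k=1}^p\lambda^i_kg_k(x),\qquad\text{for all }x\in C_i.\tag{3}$$

The right-hand side is nonpositive on $F$. □

This is the usual weak duality argument, which with a single multiplier underlies the sufficient conditions of Refs. 7–8. The first example shows that a converse must allow many multipliers, even for a convex objective and a Euclidean ball.

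**Example 2.1.** Let $\nu\ge1$ and $n=3\nu+2$. Write $x=(s,y,z_1,\dots,z_\nu)$, with $s,z_j\in\mathbb R^2$ and $y\in\mathbb R^\nu$. Let $C$ be given by the $8\nu$ linear inequalities

$$\|z_j-s\|_\infty\le1-y_j,\qquad\|z_j+s\|_\infty\le1+y_j,\qquad1\le j\le\nu.$$

With $P=\sum_j(1-y_j^2)$, put

$$g=\|x\|^2-(2\nu+1),\qquad h_0=\|s\|^2-1+\sum_j2^{-j}(s^Tz_j-y_j)-7P.$$

We maximize the strictly convex function $h=h_0+g$ over $F=\{x\in C:g(x)\le0\}$.

On $C$, we have $|y_j|\le1$ and $\|s\|_\infty\le1$. Choose $\sigma_j=\pm1$ with $\sigma_jy_j=|y_j|$, and put $\delta_j=1-|y_j|$. Then $\|z_j-\sigma_js\|_\infty\le\delta_j$, which gives

$$\|z_j\|^2\ge\|s\|^2-4\delta_j,\qquad s^Tz_j\le y_j\|s\|^2+4\delta_j.$$

Let $\eta(y)=1+\sum_j2^{-j}y_j\in(0,2)$. Since $\sum_j\delta_j\le P$, we obtain on $C$

$$g\ge(\nu+1)(\|s\|^2-1)-5P,\qquad h_0\le\eta(y)(\|s\|^2-1)-5P.$$

On $F$, the first inequality yields $\|s\|^2-1\le5P/2$, and the second then yields $h\le h_0\le0$.

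For each $y\in\{-1,1\}^\nu$, the set $C$ contains the square $\{(s,y,y_1s,\dots,y_\nu s):\|s\|_\infty\le1\}$. On this square,

$$g=(\nu+1)(\|s\|^2-1),\qquad h=\lambda(y)g,\qquad\lambda(y)=1+\eta(y)/(\nu+1).$$

Hence the optimal value is zero.

Take any certificate for any global solution. Some $C_i$ meets the square in a polygon which contains infinitely many points of the circle $\|s\|=1$. This polygon contains a point with $g<0$. It also contains a point with $g>0$, since otherwise it would have infinitely many extreme points. So (3) forces $\lambda^i=\lambda(y)$. The numbers $\lambda(y)$ are distinct, and therefore every certificate uses at least $2^\nu$ different multipliers.

The second example shows that the converse of Theorem 2.1 is false for general $p=2$.

**Example 2.2.** Let $C=\mathbb R^3_+$ and

$$h=x_1^2+x_2^2+x_3^2-x_2,\qquad g_1=h+2x_3-x_1x_2,\qquad g_2=h+x_2^2-x_1x_3.$$

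All three functions are strictly convex. Suppose that $x\in F$ and $h(x)>0$. Then $2x_3<x_1x_2$ and $x_2^2<x_1x_3$, whence $x_1,x_2>0$ and $x_2<x_1^2/2$. This gives

$$g_2(x)>x_1^2/2-x_1x_3+x_3^2\ge0,$$

a contradiction. Thus $\bar x=0$ is a global solution.

For small $s>0$, the point $(s,2s^2,s^3)$ satisfies all constraints strictly. If a certificate existed, some $C_i$ would contain these points for a sequence $s\downarrow0$. In each inequality $a_0+a_1x_1+a_2x_2+a_3x_3\ge0$ defining $C_i$, the first nonzero coefficient would then be positive. Hence, for any $\alpha,\beta>0$, the point $(s,\alpha s^2,\beta s^3)$ would lie in $C_i$ for all small $s>0$. With $\lambda=\lambda^i$, inequality (3) at this point reads

$$(\lambda_1+\lambda_2-1)\left[(1-\alpha)s^2+O(s^4)\right]+\lambda_1(2\beta-\alpha)s^3+\lambda_2(\alpha^2-\beta)s^4\ge0.$$

Since $\alpha,\beta$ are arbitrary, the terms of order two force $\lambda_1+\lambda_2=1$. Those of order three then force $\lambda_1=0$. What remains is false for $\beta>\alpha^2$. So there is no certificate.

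Some restriction on the constraints is therefore needed. We use one that is familiar from the study of exact convex relaxations (Refs. 13–14).

**Definition 2.2.** The quadratic constraints of (1) are *nonintersecting* if

$$\{x\in C:g_k(x)=0\}\subset F,\qquad1\le k\le p.\tag{4}$$

**Remark 2.1.** Condition (4) holds for a single inequality $g\le0$. It holds for an equation $g=0$ and for a two-sided constraint $\alpha\le g\le\beta$, each written as two inequalities. It also holds for an ellipsoid from which disjoint ellipsoidal holes have been removed. In all these cases, $C$ is arbitrary.

## 3. Piecewise Constant Multipliers for Two Quadratic Forms

In this section, $f$ and $g$ are quadratic forms in $r\ge1$ variables such that

$$x>0,\ g(x)=0\quad\Rightarrow\quad f(x)\ge0.\tag{5}$$

**Definition 3.1.** A set is *good* for $(f,g)$ if one of the forms $g$, $-g$, or $f+\lambda g$ with some scalar $\lambda$, is nonnegative on the whole set.

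**Definition 3.2.** The *cells* of nonzero linear forms $\xi_1,\dots,\xi_N$, not necessarily distinct, are the nonempty sets

$$\{x>0:\epsilon_j\xi_j(x)>0,\ 1\le j\le N\},\qquad\epsilon\in\{-1,1\}^N.$$

**Theorem 3.1.** For every $r$, there is an integer $N(r)$ with the following property. If quadratic forms $f,g$ on $\mathbb R^r$ satisfy (5), then there are $N(r)$ nonzero linear forms all of whose cells are good for $(f,g)$.

To make $N(r)$ independent of the coefficients, we work in real closed fields containing $\mathbb R$. Condition (5) and the two definitions make sense over any such field. We write $\alpha\ll\beta$ if $N|\alpha|<|\beta|$ for all positive integers $N$. The natural valuation $v$ is the one for which $v(\alpha)>v(\beta)$ iff $\alpha\ll\beta$. A valued field is *maximal* if it has no proper extension with the same value group and residue field. We use four known facts.

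**(F1)** (Tarski; see Ref. 15.) If $R\subset R'$ are real closed, a first-order statement with parameters in $R$ holds in $R$ iff it holds in $R'$. A subset of $R$ defined by a first-order formula is a finite union of points and intervals. The truth of statements without parameters is decidable.

**(F2)** (Compactness; see Ref. 15.) Let $R$ be real closed, and consider a family of first-order conditions on finitely many unknowns, with parameters in $R$. If each finite subfamily has a solution in $R$, then the whole family has a solution in a real closed extension of $R$.

**(F3)** (Refs. 16–17.) Every real closed field is contained in a real closed field whose natural valuation is nontrivial and maximal, namely a field of Hahn series.

**(F4)** (Baur; see Ref. 18, Proposition 12.1.) Let $R$ be a nontrivially valued maximal field and $R^*$ a valued field extension. Every finite-dimensional $R$-subspace of $R^*$ has a basis $y_1,\dots,y_r$ such that

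$$v\Big(\sum_j\gamma_jy_j\Big)=\min_jv(\gamma_jy_j),\qquad\text{for all }\gamma\in R^r.$$

We first find a good cone around a point whose coordinates have very different orders of magnitude, and then reduce the general case to this one. Let $\mathbb R\subset R\subset R^*$ be real closed fields.

**Definition 3.3.** A positive vector $t^*\in(R^*)^r$ is *spread* over $R$ if, for all $i\ne j$ and all positive $\gamma\in R$, either $t_i^*\ll\gamma t_j^*$ or $\gamma t_j^*\ll t_i^*$. A *neighborhood* of such a vector is a subset of $R^r$ defined by $t>0$ and finitely many inequalities

$$t_i<\gamma t_j,\qquad i\ne j,\quad0<\gamma\in R,$$

each of which holds at $t^*$.

**Remark 3.1.** Neighborhoods have the following properties.

(U1) Finite intersections of neighborhoods are neighborhoods. Each neighborhood is nonempty by (F1), and is closed under positive multiples and componentwise maxima.

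(U2) If $\Delta$ multiplies one coordinate by a positive integer and $U$ is a neighborhood, then so is $\Delta^{-1}U$. Indeed, $t_i^*<\gamma t_j^*$ implies $t_i^*\ll\gamma t_j^*$.

(U3) Let $i\ne k$, and let $S\subset R$ be defined by a first-order formula. Then either $t_i/t_k\in S$ throughout some neighborhood, or $t_i/t_k\notin S$ throughout some neighborhood. To see this, compare $t_i^*/t_k^*$, which is not in $R$, with the finitely many positive endpoints of the points and intervals forming $S$.

In the next three lemmas, a spread vector $t^*$ is fixed, and all forms have coefficients in $R$. A *term* is a function $\alpha t_it_j$ with $0<\alpha\in R$, where $i=j$ is allowed. Its monomial is $t_it_j$. For terms $a,e$, we write $a\preceq e$ if $a\le e$ on some neighborhood.

**Lemma 3.1.** Let $a,e$ be terms with different monomials.

(a) If $a\preceq e$, then $Na\preceq e$ for every positive integer $N$.

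(b) If $a$ and $e$ share a variable, or if both are multiples of squares, then $a\preceq e$ or $e\preceq a$.

**Proof.**

(a) Let $a\le e$ on $U$. Some variable has a higher exponent in $a$ than in $e$. Let $\Delta$ multiply this variable by $N$. On the neighborhood $\Delta^{-1}U$, we have $a(\Delta t)\le e(\Delta t)$, and hence $Na(t)\le e(t)$.

(b) The quotient $a/e$ depends on a single ratio $t_i/t_k$, so (U3) applies. □

Write a quadratic form as $\phi=\phi^+-\phi^-$, where $\phi^+$ collects the monomials with positive coefficients and $-\phi^-$ those with negative coefficients.

**Definition 3.4.** A term $a$ of $\phi^-$ is an *exposed term* of $\phi$ if no term $e$ of $\phi^+$ satisfies $a\preceq e$. For such a term, put

$$D(\phi,a)=\{t\in R^r:t>0,\ a(t)>\phi^+(t)\}.$$

Two forms are *compatible* if no monomial has a positive coefficient in one and a negative coefficient in the other.

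Note that $\phi<0$ on $D(\phi,a)$. The following lemma is the central step.

**Lemma 3.2.** Let $\phi,\psi$ be compatible forms with exposed terms $a,a'$, respectively. Then

$$D(\phi,a)\cap D(\psi,a')\ne\emptyset.$$

**Proof.** Let $J$ be the set of variables occurring in $a$ or $a'$. Let $\phi_J^+$ and $\psi_J^+$ consist of the terms of $\phi^+$ and $\psi^+$ which involve only variables in $J$. It suffices to find $z>0$ with

$$a(z)>\phi_J^+(z),\qquad a'(z)>\psi_J^+(z),\tag{6}$$

because the coordinates outside $J$ can then be made small.

Consider a term of $\phi_J^+$ which shares a variable with $a$. Since $a$ is exposed, this term is $\preceq a$ by Lemma 3.1(b). By Lemma 3.1(a), the sum of all such terms is at most $a/2$ on some neighborhood.

Any other term of $\phi_J^+$ involves only variables which occur in $a'$ and not in $a$. By compatibility, its monomial is not that of $a'$. It is therefore a multiple of the square of one of these variables. There are at most two such terms, and they are comparable by Lemma 3.1(b). Let $e$ be four times the largest of them with respect to $\preceq$, or $e=0$ if there is none.

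Define $e'$ in the same way for $\psi$ and $a'$. Then there is a neighborhood $U$ on which

$$\phi_J^+\le(a+e)/2,\qquad\psi_J^+\le(a'+e')/2.$$

So (6) follows if we find $z\in U$ with

$$a(z)>e(z),\qquad a'(z)>e'(z).\tag{7}$$

Every neighborhood contains a point where $a>e$. Otherwise $e\neq0$ and $a\preceq e$, so Lemma 3.1(a) would give $a\preceq e/4$, although $a$ is exposed. Likewise, every neighborhood contains a point where $a'>e'$. This settles (7) if $e=0$ or $e'=0$.

In the remaining case, $e$ is a multiple of some $t_k^2$ and $e'$ is a multiple of some $t_i^2$. Here $i\ne k$, since $t_i$ occurs in $a$ and $t_k$ does not. Put

$$S=\{t_i/t_k:t\in U,\ a(t)>e(t)\},\qquad S'=\{t_i/t_k:t\in U,\ a'(t)>e'(t)\}.$$

Apply the preceding paragraph to the intersection of $U$ with an arbitrary neighborhood. This excludes the second alternative of (U3) for both $S$ and $S'$. Hence $t_i/t_k\in S\cap S'$ on some neighborhood, and so $S\cap S'\ne\emptyset$.

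After scaling, we obtain $t,t'\in U$ with

$$t_i=t_i',\qquad t_k=t_k',\qquad a(t)>e(t),\qquad a'(t')>e'(t').$$

Their componentwise maximum $z$ lies in $U$. It satisfies $e(z)=e(t)$ and $e'(z)=e'(t')$, while $a(z)\ge a(t)$ and $a'(z)\ge a'(t')$. This proves (7). □

We now follow the negative sets of the forms $f+\lambda g$ as $\lambda$ varies. The idea of using connectedness along a pencil is taken from the proof of Yuan's lemma (Ref. 19), which concerns the whole space. Here, Lemma 3.2 supplies the connections inside the orthant.

**Lemma 3.3.** If $f,g$ satisfy (5) over $R$, then some neighborhood of $t^*$ is good for $(f,g)$.

**Proof.** Let $\lambda_1<\dots<\lambda_s$ consist of zero and all $\lambda\in R$ at which a nonconstant coefficient of $f+\lambda g$ vanishes. Put

$$\phi_0=-g,\qquad\phi_j=f+\lambda_jg\quad(1\le j\le s),\qquad\phi_{s+1}=g.$$

Each coefficient of $f+\lambda g$ is affine in $\lambda$, so consecutive forms in this list are compatible.

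Suppose that some $\phi_j$ has no exposed term. By Lemma 3.1(a), each term of $\phi_j^-$ is at most $\phi_j^+/r^2$ on some neighborhood. Thus $\phi_j\ge0$ on a neighborhood, and we are done.

Otherwise, choose an exposed term $a_j$ of each $\phi_j$, and put $D_j=D(\phi_j,a_j)$. Then $g>0$ on $D_0$ and $g<0$ on $D_{s+1}$. For $1\le j\le s$, the form $g$ has no zero in $D_j$, because at such a zero we would have $f=\phi_j<0$, contrary to (5).

It follows that $g$ has constant sign on $D_j$. Over $\mathbb R$, this holds because $\phi_j^+/a_j$ is convex in the variables $\log t_i$, as in geometric programming, so that $D_j$ is connected. For fixed $r$, the assertion that a quadratic form without zeros on a set of this shape has constant sign there is first-order in the coefficients. By (F1), it also holds over $R$.

By Lemma 3.2, $D_j$ meets $D_{j+1}$ for $0\le j\le s$. So $g$ has the same sign on $D_0$ and $D_{s+1}$, a contradiction. □

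**Lemma 3.4.** Let the natural valuation of $R$ be nontrivial and maximal. Let $x^*\in(R^*)^r$ have positive coordinates which are linearly independent over $R$. Then $x^*=Wt^*$, where $t^*$ is spread over $R$ and $W\ge0$ is an invertible matrix over $R$.

**Proof.** Apply (F4) to the span of the coordinates of $x^*$, using the natural valuation of $R^*$. After changing signs, the basis forms a vector $y>0$, and $x^*=By$ with $B$ invertible over $R$.

The vector $y$ is spread. Otherwise, some ratio $y_i/(\gamma y_j)$ with $i\ne j$ would lie between two positive rationals, and hence be infinitely close to a real number $\rho>0$. Then $y_i-\rho\gamma y_j\ll y_i$, contrary to (F4).

Consequently, for each $k$, one summand of $x_k^*=\sum_jB_{kj}y_j$ dominates all the others in the sense of $\ll$. Call its index $i(k)$. Since $x_k^*>0$, we have $B_{k,i(k)}>0$. Define a matrix $E\ge0$ over $R$ by $E_{ii}=0$ and

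$$E_{ij}=\max\big[\{0\}\cup\{|B_{kj}|/B_{ki}:i(k)=i\}\big],\qquad j\ne i.$$

Then $E_{ij}y_j\ll y_i$. Thus $t^*=(I-E)y$ satisfies $y/2<t^*\le y$, and so $t^*$ is spread.

Suppose that $(I-E)z\ge0$, and let $\theta=\min_jz_j/y_j$ be attained at $j=i$. Then

$$0\le z_i-\sum_jE_{ij}z_j\le\theta t_i^*,$$

so $\theta\ge0$ and $z\ge0$. This implication shows that $I-E$ is invertible and that $(I-E)^{-1}\ge0$.

By the definition of $E$, row $k$ of $B$ is entrywise at least $B_{k,i(k)}$ times row $i(k)$ of $I-E$. Multiplying on the right by $(I-E)^{-1}$, we find that $W=B(I-E)^{-1}\ge0$. Finally, $x^*=Wt^*$. □

**Proof of Theorem 3.1.** Suppose that the theorem fails for some $r$. Consider the following first-order conditions on the coefficients of $f,g$: condition (5) and, for each $N$, the condition that any $N$ nonzero linear forms have a cell which is not good. Each finite subfamily has a real solution. By (F1)–(F3), all the conditions hold for one pair $f,g$ over a real closed field $R\supset\mathbb R$ whose natural valuation is nontrivial and maximal.

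Call a finite system of inequalities $\xi_j(x)>0$, with nonzero linear forms $\xi_j$ over $R$, *good* if its solution set in $R^r$ is good for this pair. Impose the following conditions on $x$:

(i) $x>0$;

(ii) $\xi(x)\ne0$, for every nonzero linear form $\xi$ over $R$;

(iii) $x$ is not a solution of any good system.

Take finitely many of these conditions, and collect all the linear forms occurring in them. These forms have a cell which is not good. Any point of that cell satisfies the chosen conditions. Indeed, if it solved one of the chosen good systems, then so would the whole cell, and the cell would be good.

By (F2), some point $x^*$ over a real closed extension $R^*$ satisfies (i)–(iii). Write $x^*=Wt^*$ as in Lemma 3.4. Since $W$ is nonnegative and invertible, it maps positive vectors to positive vectors. Thus $f(Wt)$ and $g(Wt)$ satisfy (5). By Lemma 3.3, some neighborhood of $t^*$ is good for these two forms. Substituting $t=W^{-1}x$ into its defining inequalities gives a good system solved by $x^*$. This contradicts (iii). □

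**Remark 3.2.** For given $r$ and $N$, the assertion that $N$ linear forms always suffice is a first-order statement without parameters. By (F1), the least admissible $N(r)$ can be computed by testing $N=1,2,\dots$ in turn.

## 4. Characterizing Global Optimality by Copositivity

We return to problem (1). For a matrix $V$ with linearly independent columns, write

$$\operatorname{pos}(V)=\{Vt:t\ge0\},\qquad\operatorname{pos}^\circ(V)=\{Vt:t>0\}.$$

The inequality $V^THV\ge0$ implies that $H$ is copositive on the simplicial cone $\operatorname{pos}(V)$; this is the test used in Ref. 11. The next lemma is an elementary converse, related to the certificates of Ref. 20, for which we claim no novelty.

**Lemma 4.1.** Let $\Gamma$ be a pointed polyhedral cone of dimension $r\ge1$ with at most $L$ facets, and let $H$ be $\Gamma$-copositive. Then $\Gamma$ is a union of at most $L^{r-1}$ simplicial cones $\operatorname{pos}(V)$ with $V^THV\ge0$.

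**Proof.** The case $r=1$ is clear. For $r>1$, let $\bar w$ minimize $w^THw$ over a compact convex base of $\Gamma$. The first-order condition gives $\bar w^THw\ge\bar w^TH\bar w\ge0$ on the base. Hence $\bar w^THw\ge0$ on $\Gamma$.

For $w\in\Gamma$, take the largest $\theta\ge0$ with $w-\theta\bar w\in\Gamma$. Then $w-\theta\bar w$ lies on a facet not containing $\bar w$. There are at most $L$ such facets, and each has at most $L$ facets itself. Apply the induction hypothesis to them, and append the column $\bar w$ to each matrix obtained. □

Let $\Lambda$ be the set of vectors in $\mathbb R^p_+$ with at most one nonzero entry, and put $N=\max\{N(r):r\le n+1\}$.

**Lemma 4.2.** Assume (4), and let $h\le h(\bar x)$ on $F$. Then $K^+$ is covered by at most

$$2^n(m+n+1)^n(pN+1)^n(pN+n+1)^n\tag{8}$$

simplicial cones $\operatorname{pos}(V)\subset K$, each of which satisfies $V^TH_\lambda V\ge0$ for some $\lambda\in\Lambda$, or $V^TM_kV\ge0$ for some $k\ge1$.

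**Proof.** Fixing the signs of $d_1,\dots,d_n$ splits $K$ into $2^n$ pointed cones, each with at most $m+n+1$ facets. By Lemma 4.1 with $H=0$, the set $K^+$ is covered by at most $2^n(m+n+1)^n$ simplicial cones $\operatorname{pos}(W)\subset K$ which meet $K^+$. For each of them, $\operatorname{pos}^\circ(W)\subset K^+$.

Fix such a matrix $W$. By (2) and (4), the pair $q_0(Wt),q_k(Wt)$ satisfies (5) for every $k\ge1$. Apply Theorem 3.1 to each of these $p$ pairs, and collect the resulting linear forms, of which there are at most $pN$. They cut the base of the orthant, a simplex of dimension at most $n$, into at most $(pN+1)^n$ cells.

Let $Z\subset K^+$ be the image under $W$ of one cell. Then $Z$ is good for every pair $(q_0,q_k)$. We claim that some $H_\lambda$ with $\lambda\in\Lambda$, or some $M_k$ with $k\ge1$, is $Z$-copositive.

This is immediate if, for some $k\ge1$, we have $q_k\ge0$ on $Z$, or $q_0+\mu q_k\ge0$ on $Z$ with $\mu\ge0$. Otherwise, for every $k\ge1$,

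$$q_k\le0\text{ on }Z,\qquad\text{or}\qquad q_0\ge\mu_kq_k\text{ on }Z\text{ for some }\mu_k>0.\tag{9}$$

Let $w\in Z$. If $q_k(w)>0$ for some $k\ge1$, then $q_0(w)>0$ by (9). If not, then $w$ corresponds to a feasible point, and $q_0(w)\ge0$ by (2). So the claim holds with $\lambda=0$.

The closures of the sets $Z$ cover $\operatorname{pos}(W)$. Each closure is a pointed polyhedral cone with at most $pN+n+1$ facets, and copositivity extends to it by continuity. Another application of Lemma 4.1 gives the assertion. □

We can now state the main result.

**Theorem 4.1.** There is a computable function $\kappa$ with the following property. Let $\bar x$ be a feasible point of problem (1), and let the quadratic constraints be nonintersecting, as is always the case for $p\le1$. Put

$$l^*=\kappa(n)(m+1)^n(p+1)^{2n}.$$

Then the following are equivalent:

(a) $\bar x$ is a global solution to (1);

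(b) $\bar x$ has a copositivity certificate;

(c) $\bar x$ has a copositivity certificate of size at most $l^*$, with simplicial cones and with multipliers in $\Lambda$;

(d) $K^+$ is a union of at most $l^*$ sets $\operatorname{pos}^\circ(V)$, each of which satisfies

$$V^TH_\lambda V\ge0,\qquad\text{for some }\lambda\in\Lambda,\tag{10}$$

or

$$V^TM_kV\ge0\text{ and }V^TM_kV\ne0,\qquad\text{for some }k\ge1.\tag{11}$$

**Proof.**

(a)⇒(d). Start with the cones of Lemma 4.2. Replace each matrix $V$ by all its nonempty column submatrices $V'$ for which $\operatorname{pos}^\circ(V')$ meets $K^+$. These sets are contained in $K^+$ and cover it, and the entrywise inequalities pass from $V$ to $V'$. So $V'$ satisfies (10) or (11), except possibly when $V'^TM_kV'=0$ for some $k\ge1$.

In that case, $q_k$ vanishes on $\operatorname{pos}^\circ(V')$. By (2) and (4), all points of this set correspond to feasible points. By (a) and continuity, $M_0$ is $\operatorname{pos}(V')$-copositive. Apply Lemma 4.1 to this cone with $H=M_0$, and pass to column submatrices as before. The resulting matrices satisfy (10) with $\lambda=0$.

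These steps multiply the bound (8) by at most $4^{n+1}(n+1)^n$. The total is therefore at most $l^*$ if we take

$$\kappa(n)=2^{3n+2}(n+1)^{2n}(N+n+1)^{2n}.$$

This function is computable by Remark 3.2.

(d)⇒(c). Under (11), we have $q_k>0$ on $\operatorname{pos}^\circ(V)$. Such a set contains no vector $(x-\bar x,1)$ with $x\in F$. Hence the closed cones $\operatorname{pos}(V)$ satisfying (10), together with their multipliers, form a certificate.

The implication (c)⇒(b) is trivial, and (b)⇒(a) is Theorem 2.1. □

By Example 2.1, $l^*$ cannot be replaced by a polynomial in $n$ and $m$, even for $p=1$. By Example 2.2, nonintersection cannot simply be dropped, even for two ellipsoids in $\mathbb R^3$. It can be dropped, however, for any collection of balls and complements of balls.

**Corollary 4.1.** Let $\bar x\in F$, and suppose that $G_1,\dots,G_p$ are scalar multiples of one matrix. Condition (4) is not assumed. Then $\bar x$ is a global solution to (1) iff it has a copositivity certificate of size at most

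$$9^n\kappa(n)(p+1)^2(m+p+1)^n.$$

**Proof.** Sufficiency is Theorem 2.1. For necessity, scale the constraints so that each Hessian is $G$, $-G$, or zero, and add the affine constraints to the description of $C$.

Split this polyhedron according to which constraint $g_k$ with Hessian $G$ is largest, and which constraint $g_{k'}$ with Hessian $-G$ is largest. An empty group is ignored. If both groups occur, add the affine inequality $g_k+g_{k'}\le0$, which is valid on $F$. We obtain at most $(p+1)^2$ polyhedra $C'\subset C$ covering $F$, each described by at most $m+p$ inequalities.

On $C'$, feasibility is decided by at most two quadratic constraints, namely $g_k\le0$ and $g_{k'}\le0$. They are nonintersecting there, because if one of the two functions vanishes, the other is nonpositive.

The proof of (a)⇒(c) uses only the inequality $h\le h(\bar x)$ on the feasible set, and not the feasibility of $\bar x$. It therefore applies to each $C'$. The union of the resulting families is the required certificate. □

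**Remark 4.1.** For $p=0$, assertion (b) says that $M_0$ is $K$-copositive. Let $\Gamma$ be the tangent cone of $C$ at $\bar x$, and put

$$z(d)=\max\big[\{0\}\cup\{(Ad)_i/u_i:u_i>0\}\big].$$

Then $K=\{(d,\tau):d\in\Gamma,\ \tau\ge z(d)\}$, and $2q_0=-d^TQd-2\tau\nabla h(\bar x)^Td$ is affine in $\tau$. So (b) is equivalent to

$$\nabla h(\bar x)^Td\le0,\qquad-d^TQd-2z(d)\nabla h(\bar x)^Td\ge0,\qquad\text{for all }d\in\Gamma.$$

The first inequality is the Karush–Kuhn–Tucker condition. Splitting $\Gamma$ into the cones on which $z$ is linear turns the second into the copositivity conditions of Ref. 1, Theorem 4.1(c).

**Remark 4.2.** Condition (4) is preserved when a box around $\bar x$ is added to the linear constraints. Thus, under (4), $\bar x$ is a local solution iff it has a certificate for the problem restricted to some such box. The size bound is that of Theorem 4.1 with $m+2n$ in place of $m$, and it does not depend on the box. Local and global optimality are therefore characterized by conditions of the same kind, in both cases without a constraint qualification.

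For computation, (d) is the most convenient form. Once $V$ is given, (10) amounts to linear inequalities in a single multiplier, and (11) is a sign test. Under (4), a suitable subdivision thus allows linear tests to verify optimality exactly, with a number of pieces that stays bounded however degenerate the data are. We do not obtain an efficient rule for finding this subdivision. Such a rule, and a bound of the form $2^{\operatorname{poly}(r)}$ for $N(r)$, are left open.

## References

1. DANNINGER, G., *Role of Copositivity in Optimality Criteria for Nonconvex Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 75, No. 3, 1992.
2. DANNINGER, G., and BOMZE, I. M., *Using Copositivity for Global Optimality Criteria in Concave Quadratic Programming Problems*, Mathematical Programming, Vol. 62, pp. 575–580, 1993.
3. BOMZE, I. M., *Copositivity Conditions for Global Optimality in Indefinite Quadratic Programming Problems*, Czechoslovak Journal for Operations Research, Vol. 1, pp. 7–19, 1992.
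4. PÓLIK, I., and TERLAKY, T., *A Survey of the S-Lemma*, SIAM Review, Vol. 49, pp. 371–418, 2007.
5. HIRIART-URRUTY, J. B., *Global Optimality Conditions in Maximizing a Convex Quadratic Function under Convex Quadratic Constraints*, Journal of Global Optimization, Vol. 21, 2001.
6. BOMZE, I. M., and OVERTON, M. L., *Narrowing the Difficulty Gap for the Celis–Dennis–Tapia Problem*, Mathematical Programming, Vol. 151, pp. 459–476, 2015.
7. BOMZE, I. M., *Copositive Relaxation Beats Lagrangian Dual Bounds in Quadratically and Linearly Constrained Quadratic Optimization Problems*, SIAM Journal on Optimization, Vol. 25, pp. 1249–1275, 2015.
8. BOMZE, I. M., JEYAKUMAR, V., and LI, G., *Extended Trust-Region Problems with One or Two Balls: Exact Copositive and Lagrangian Relaxations*, Journal of Global Optimization, Vol. 71, pp. 551–569, 2018.
9. BURER, S., *On the Copositive Representation of Binary and Continuous Nonconvex Quadratic Programs*, Mathematical Programming, Vol. 120, pp. 479–495, 2009.
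10. BURER, S., and DONG, H., *Representing Quadratically Constrained Quadratic Programs as Generalized Copositive Programs*, Operations Research Letters, Vol. 40, pp. 203–206, 2012.
11. BUNDFUSS, S., and DÜR, M., *Algorithmic Copositivity Detection by Simplicial Partition*, Linear Algebra and Its Applications, Vol. 428, pp. 1511–1523, 2008.
12. AHMADI, A. A., DASH, S., HUA, Y., and STELLATO, B., *Disjunctive Sum of Squares*, Preprint, arXiv:2605.28674, 2026.
13. YANG, B., ANSTREICHER, K., and BURER, S., *Quadratic Programs with Hollows*, Mathematical Programming, Vol. 170, pp. 541–553, 2018.
14. KOJIMA, M., KIM, S., and ARIMA, N., *Extending Exact Convex Relaxations of Quadratically Constrained Quadratic Programs*, Preprint, arXiv:2504.03204, 2025.
15. MARKER, D., *Model Theory: An Introduction*, Springer, New York, New York, 2002.
16. KAPLANSKY, I., *Maximal Fields with Valuations*, Duke Mathematical Journal, Vol. 9, pp. 303–321, 1942.
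17. ASCHENBRENNER, M., VAN DEN DRIES, L., and VAN DER HOEVEN, J., *Asymptotic Differential Algebra and Model Theory of Transseries*, Princeton University Press, Princeton, New Jersey, 2017.
18. HASKELL, D., HRUSHOVSKI, E., and MACPHERSON, D., *Stable Domination and Independence in Algebraically Closed Valued Fields*, Cambridge University Press, Cambridge, England, 2008.
19. YUAN, Y., *On a Subproblem of Trust Region Algorithms for Constrained Optimization*, Mathematical Programming, Vol. 47, pp. 53–63, 1990.
20. DICKINSON, P. J. C., *A New Certificate for Copositivity*, Linear Algebra and Its Applications, Vol. 569, pp. 15–37, 2019.
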